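# Optimal Variance Reduction when the Perturbations Can Be Chosen

Claude

*Autonomous unpublished manuscript*

**Abstract.** The complexity of variance reduction for randomly perturbed finite sums contains a noise term $\tilde\sigma^2/\mu\varepsilon$, which is optimal when the noise is imposed on the algorithm. Perturbations such as DropOut or data augmentation, however, are generated by the algorithm, which is free to choose them. We determine how much this freedom is worth when gradients depend smoothly on a $d$-dimensional perturbation. (i) For every perturbation law with a finite mean, the cost of reducing the error by a constant factor equals the value $\mathcal C$ of an explicit quantization problem, up to a factor $\min(d,\log\mathcal C)$. (ii) This factor cannot be removed. (iii) In fixed dimension, the noise term improves polynomially, but an unavoidable new term multiplies a power of the condition number by a power of $1/\varepsilon$. (iv) For high-dimensional DropOut masks, no design saves more than a logarithm in the worst case. The lower bounds hold for all randomized first-order algorithms.

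## 1. Introduction

This paper is about composite problems whose smooth part is a finite sum of expectations,
$$\min_{x\in\mathbb R^p}\ \{F(x):=f(x)+\psi(x)\},\qquad f(x)=\frac1n\sum_{i=1}^n\mathbb E_{\rho\sim P_i}\big[\tilde f_i(x,\rho)\big].\tag{1}$$
The functions $\tilde f_i(\cdot,\rho)$ are convex and $L$-smooth, $f$ is $\mu$-strongly convex, and $\psi$ is convex and lower semicontinuous. The index $i$ is a data point, and $\rho\in\mathbb R^d$ is a perturbation, such as a mask or a rotation angle. We write $\kappa=L/\mu$ and $N_0=n+\sqrt{n\kappa}$.

After work by Bietti & Mairal (2017) and Zheng & Kwok (2018), Kulunchakov & Mairal (2019) obtained the complexity
$$O\Big(N_0\log\frac\Delta\varepsilon\Big)+O\Big(\frac{\tilde\sigma^2}{\mu\varepsilon}\Big)\tag{2}$$
for reducing the expected error from $\Delta$ to $\varepsilon$, where $\tilde\sigma^2$ is the gradient variance due to $\rho$. The first term is essentially needed without perturbations (Woodworth & Srebro, 2016). The second matches the classical bound for noisy oracles (Nemirovski & Yudin, 1983).

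That bound does not apply to injected perturbations. The random-SVRG estimator of Kulunchakov and Mairal stores random seeds in order to replay them, and an algorithm that can replay a perturbation can also choose it. It may then use stratification, antithetic pairs or quasi-Monte Carlo points. We ask how far (2) can be improved in this way.

Some gains are known. Similarity between samples has been exploited through strata (Zhao & Zhang, 2014), neighborhoods (Hofmann et al., 2015) and clusters (Allen-Zhu et al., 2016). For gradients of smoothness $s$ in a variable $\rho\in[0,1]^d$, Jadbabaie et al. (2020) obtain the rate $\tilde O(\varepsilon^{-d/2s})$ by local polynomial regression. Nobile et al. (2025) obtain rates from least-squares control variates. These are upper bounds.

Lower bounds are known for numerical integration, which corresponds to $\kappa=1$. On the cube, a mean squared error $\varepsilon$ requires $\Theta(\varepsilon^{-d/(d+2s)})$ evaluations (Bakhvalov, 1959). For general laws and real Lipschitz integrands, Dereich et al. (2006) bound the error above by quantization errors and below by their increments. Their bounds match under regular polynomial decay. We know of no lower bound that combines the law of $\rho$ with the condition number.

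First, we treat every law. Cut the perturbed data set into cells of probabilities $w_j$, and let $W$ be the mean distance to the cell centers. We show that the complexity is governed by
$$\mathcal C(\varepsilon)=\inf_{\text{cells}}\Big\{\sum_j\big(1+\sqrt{\kappa w_j}\big)+\frac{W^2}{\mu\varepsilon}\Big\}.\tag{3}$$
Using one cell per data point recovers (2). Our main result is that no randomized algorithm improves on $\mathcal C(\varepsilon)$ by more than a factor of order $\min(d,\log\mathcal C(\varepsilon))$, and that this factor is attained.

Second, we show that the additive form of (2) does not survive. For uniform perturbations on $[0,1]^d$, gradients that are $G$-Lipschitz in $\rho$, and $S=G^2/\mu\varepsilon$, the complexity is
$$N_0+n^{\frac2{d+2}}S^{\frac d{d+2}}+(n\kappa)^{\frac2{d+4}}S^{\frac d{d+4}},$$
up to constants depending on $d$ and the factor $\log(\Delta/\varepsilon)$ on $N_0$. The last term appears neither in finite-sum optimization nor in integration.

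## 2. A Framework for Chosen Perturbations

### 2.1. Oracle and Complexity

Let $\omega=(i,\rho)$ range over $\Omega=\{1,\dots,n\}\times\mathbb R^d$, and write $\tilde f(x,\omega)=\tilde f_i(x,\rho)$. Under the law $P$, the index $i$ is uniform and $\rho\sim P_i$. We only assume that each $P_i$ has a finite mean.

Set $|\omega-\omega'|=G\|\rho-\rho'\|$ if the two indices agree, and $|\omega-\omega'|=\infty$ otherwise. Closed balls for this distance are denoted by $B(\omega,r)$. Our regularity assumption is
$$\|\nabla\tilde f(x,\omega)-\nabla\tilde f(x,\omega')\|\le|\omega-\omega'|\qquad\text{for all }x,\omega,\omega'.\tag{L}$$
The worst-case noise level in (2) is then $\tilde\sigma^2=G^2\max_i\mathbb E_{P_i}\|\rho-\mathbb E_{P_i}\rho\|^2$.

A query is a pair $(x,\omega)$ chosen by the algorithm, and the answer is the value and gradient of $\tilde f(\cdot,\omega)$ at $x$. The algorithm knows $P$, $\psi$ and all constants. Only queries are counted.

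Let $\mathsf T(\varepsilon,\Delta)$ be the least number of queries with which a randomized algorithm guarantees $\mathbb E[F(\hat x)-F^*]\le\varepsilon$, for every instance with $F(x_0)-F^*\le\Delta$ and in every dimension $p$.

### 2.2. Quantizers and Gradient Estimators

A *quantizer* is a measurable, index-preserving map $\pi:\Omega\to\Omega$ with finitely many values $c_1,\dots,c_m$. Its cells $\pi^{-1}(c_j)$ have probabilities $w_j$, null cells being ignored. Its distortion is $W=\mathbb E|\omega-\pi(\omega)|$. The infimum in (3) is over all quantizers.

The function $\mathcal C$ is non-increasing, and it satisfies
$$N_0\le\mathcal C(\varepsilon)\le N_0+\frac{\tilde\sigma^2}{\mu\varepsilon},\qquad\mathcal C(a\varepsilon)\ge\frac{\mathcal C(\varepsilon)}a\quad\text{for }a\ge1.\tag{4}$$

A quantizer turns (1) into a weighted sum $f=\sum_jw_jf_j$, where $f_j$ is the mean of $\tilde f$ over cell $j$. Let $\sigma_j$ be the mean of $|\omega-c_j|$ over that cell, so that $W=\sum_jw_j\sigma_j$. Draw $\omega$ with density $|\omega-c_j|/\sigma_j$ with respect to the conditional law of the cell, and set
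$$\tilde\nabla f_j(x)=\nabla\tilde f(x,c_j)+\frac{\sigma_j}{|\omega-c_j|}\big(\nabla\tilde f(x,\omega)-\nabla\tilde f(x,c_j)\big).\tag{5}$$
The second term is omitted if $\sigma_j=0$. This estimator costs two queries and is unbiased. By (L), its variance is at most $\sigma_j^2$.

## 3. Convergence Analysis

The following method shows that (3) is achievable. It uses the coupling of MiG (Zhou et al., 2018) and the variance bound of Katyusha (Allen-Zhu, 2017), with a separate epoch length for each cell. Without noise, a cost of the form $\sum_j(1+\sqrt{\kappa w_j})$ is due to Jin et al. (2022). All proofs are deferred to the appendix.

> **Algorithm 1: One stage of stratified variance reduction**
>
> **Input:** $x_0$, and powers of two $k_1,\dots,k_m\ge1$.
>
> **Initialization:** let $T$ be the least power of two with $T\ge\sum_jk_j$. Set $q_j=k_j/\sum_lk_l$, $\eta=8/\mu T$, $A_t=T/8+t$ and $v_0=\bar x_0=x_0$. For each $j$, cut $(0,T]$ into $k_j$ epochs of equal length.
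>
> **For** $t=1,\dots,T$:
> 1. For each $j$ that starts an epoch $(t_0,t_1]$ with $t_0=t-1$, set $u_j=\bar x_{t_0}$, $z_j=\tilde\nabla f_j(u_j)$ and $\theta_j=(t_1-t_0)/A_{t_1}$.
> 2. Draw $j\sim q$. With $y_j=(1-\theta_j)u_j+\theta_jv_{t-1}$, set $g_t=\frac{w_j}{q_j}\big(\tilde\nabla f_j(y_j)-z_j\big)+\sum_lw_lz_l$.
> 3. Set $v_t=\mathrm{Prox}_{\eta\psi}[v_{t-1}-\eta g_t]$ and $\bar x_t=(A_{t-1}\bar x_{t-1}+v_t)/A_t$.
>
> **Output:** $\bar x_T$.

**Proposition 1 (One stage).** *Suppose that the estimators $\tilde\nabla f_j$ are unbiased with variances at most $\sigma_j^2$, and that $k_j\ge16\sqrt{\kappa w_j}$. Then Algorithm 1 uses at most $3\sum_jk_j$ estimates, and*
$$\mathbb E[F(\bar x_T)-F^*]\le\frac14\big(F(x_0)-F^*\big)+\frac{24}\mu\sum_j\frac{w_j^2\sigma_j^2}{k_j}.$$

Restarting with a new quantizer at each stage gives the general bound.

**Theorem 1 (Upper bound for every law).**
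$$\mathsf T(\varepsilon,\Delta)\le600\sum_{l\ge0:\ 2^l\varepsilon<\Delta}\mathcal C(2^l\varepsilon).$$

Since $W$ can be made arbitrarily small, the right side is $o(1/\varepsilon)$ for every fixed law. Under (L), the noise term of (2) is therefore never asymptotically optimal.

## 4. Lower Bounds

### 4.1. From Bump Families to Hard Instances

Our instances hide independent optimization problems behind bumps in $\Omega$. An *$(N,\ell)$-family* consists of an integer $R\ge1$, finitely many bounded functions $\varphi_a:\Omega\to[0,\infty)$, and integers $K_a\ge1$, such that:

- **(B1)** $\mathbb E[\varphi_a(\omega)]\ge K_a$ and $256(K_a-1)\sup\varphi_a\le\kappa-1$ for all $a$.
- **(B2)** $\sum_aK_a=RN$, and at most $R$ of the functions are nonzero at any point.
- **(B3)** $\frac1R\sum_a(\varphi_a(\omega)-\varphi_a(\omega'))^2\le\ell^2|\omega-\omega'|^2$ whenever $\omega$ and $\omega'$ have the same index.

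**Proposition 2 (Key reduction).** *If an $(N,\ell)$-family exists and $64\mu\ell^2\varepsilon\le N$, then $\mathsf T(\varepsilon,16\varepsilon)>N/2$.*

Behind bump $a$, we place a smoothed Nemirovski function with $K_a$ hidden directions, following Guzmán & Nemirovski (2015) and Diakonikolas & Guzmán (2019). Classical arguments for integration use disjoint bumps, which is the case $R=1$. Overlapping layers allow us to reach high dimension. For a standard Gaussian law, a real $G$-Lipschitz function has variance at most $G^2$, whereas a gradient may have variance $G^2d$.

### 4.2. Bump Families for an Arbitrary Law

We need a quantity that certifies both a good quantizer and a large family. Fix $\lambda>0$ and let $\nu(b)=1/b+\kappa/b^2$. The *level* of $\omega$ is
$$b(\omega)=\min\big\{b\in\{2,4,8,\dots\}:\ P\big(B(\omega,b/\lambda)\big)\ge\nu(b)\big\},$$
and we set $V(\lambda)=\mathbb E[b(\omega)]$. This adapts the radii introduced by Mettu & Plaxton (2003) for facility location to the opening cost $1+\sqrt{\kappa w}$.

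**Lemma 1 (Levels and quantizers).**

1. *$V$ is finite, $V(2\lambda)\le2V(\lambda)$, and $V(\lambda)\le5N_0$ for small $\lambda$.*
2. *If $|\omega-\omega'|\le b(\omega)/4\lambda$, then $b(\omega)/2\le b(\omega')\le2b(\omega)$.*
3. *For all $\varepsilon>0$, we have $\mathcal C(\varepsilon)\le2V(\lambda)+4V(\lambda)^2/(\lambda^2\mu\varepsilon)$.*

**Proposition 3 (Existence of families).** *If $V=V(\lambda)\ge600$, there is an $(N,\ell)$-family with $N\ge10^{-8}V$ and $\ell^2\le10^4\lambda^2\min(d,\log V)$.*

The bumps come from a Poisson process of paraboloids, as in the storm model of Smith (1990). It plays the role that random balls play in locality-sensitive hashing (Andoni & Indyk, 2006). A single layer may have a large Lipschitz constant, but independent layers vary in different directions, and (B3) only involves their average.

We can now state the main result.

**Theorem 2 (Lower bound for every law).** *There is a universal constant $c>0$ such that, for all $n,d,P,G$, all $L\ge\mu>0$ and all $\Delta\ge16\varepsilon$,*
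$$\mathsf T(\varepsilon,\Delta)\ \ge\ c\,\mathcal C(\Lambda\varepsilon)\ \ge\ c\,\frac{\mathcal C(\varepsilon)}\Lambda,\qquad\text{where }\Lambda=\min\{d,\log_2\mathcal C(\varepsilon)\}.$$

In particular, $c\,\mathcal C(\varepsilon)/\Lambda\le\mathsf T(\varepsilon,16\varepsilon)\le2400\,\mathcal C(\varepsilon)$. For larger $\Delta$, the upper bound grows by at most a factor $O(\log(\Delta/\varepsilon))$, which we do not match. The hard instances have $\psi=0$ and a large dimension $p$, and the constants are not optimized.

The factor $\Lambda$ is not an artifact of the proof.

**Proposition 4 (The logarithm is necessary).** *Let $n=\kappa=1$, $P_1=\mathcal N(0,I_d)$ and $G^2/\mu\varepsilon=5^d$. Then $\mathcal C(\varepsilon)=\Theta(d\,5^d)$, whereas $\mathsf T(\varepsilon,\Delta)=O(5^d)$ for all $\Delta$.*

## 5. Examples

### 5.1. Low-Dimensional Augmentation

On the cube, our arguments also cover higher smoothness. For an integer $s\ge1$, let (L$_s$) be the assumption that $\rho\mapsto\nabla\tilde f_i(x,\rho)$ has $G$-Lipschitz partial derivatives of order $s-1$. Thus (L$_1$) is (L).

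**Corollary 1 (Rates on the cube).** *Replace (L) by (L$_s$), let $\Delta\ge16\varepsilon$ and $S=G^2/\mu\varepsilon$, and define*
$$\mathcal D=n^{\frac{2s}{d+2s}}S^{\frac d{d+2s}}+(n\kappa)^{\frac{2s}{d+4s}}S^{\frac d{d+4s}}.$$
*If the $P_i$ are supported on $[0,1]^d$, then $\mathsf T(\varepsilon,\Delta)=O(N_0\log(\Delta/\varepsilon)+\mathcal D)$. If they are uniform on $[0,1]^d$, then $\mathsf T(\varepsilon,\Delta)=\Omega(N_0+\mathcal D)$. The constants depend only on $d$ and $s$.*

The exponent of $1/\varepsilon$ improves on the exponent $1$ of (2) and on the exponent $d/2s$ of Jadbabaie et al. (2020). The second term of $\mathcal D$ dominates when $\kappa\gg n$ and $\sqrt{n\kappa}\ll S\ll\kappa(\kappa/n)^{2s/d}$.

For instance, take $n=d=s=1$, $S=\kappa$ and $\Delta=16\varepsilon$. The bound (2) is of order $\kappa$. Adding the costs of optimization and integration would suggest $\kappa^{1/2}+\kappa^{1/3}$. The true complexity is $\Theta(\kappa^{3/5})$.

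### 5.2. DropOut Masks

**Corollary 2 (Designed masks save at most a logarithm).** *Let $\rho\in\{0,1\}^d$ have independent entries that vanish with probability $\delta\le1/2$, so that $\tilde\sigma^2=G^2d\delta(1-\delta)$. If $\tilde\sigma^2/\mu\varepsilon\le ne^{d\delta/8}$ and $\Delta\ge16\varepsilon$, then*
$$\mathsf T(\varepsilon,\Delta)=\Omega\Big(N_0+\frac{\tilde\sigma^2}{\mu\varepsilon\,\log(N_0+\tilde\sigma^2/\mu\varepsilon)}\Big).$$

The independent masks of Kulunchakov & Mairal (2019) are thus nearly optimal until the accuracy is exponentially small in the expected number of dropped entries. This is a worst-case statement over losses satisfying (L). It does not exclude faster methods for a particular loss.

## References

- Allen-Zhu, Z. Katyusha: The first direct acceleration of stochastic gradient methods. *STOC*, 2017.
- Allen-Zhu, Z., Yuan, Y., and Sridharan, K. Exploiting the structure: Stochastic gradient methods using raw clusters. *NIPS*, 2016.
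- Andoni, A. and Indyk, P. Near-optimal hashing algorithms for approximate nearest neighbor in high dimensions. *FOCS*, 2006.
- Bakhvalov, N. S. On the approximate calculation of multiple integrals. *Vestnik MGU*, 1959.
- Bietti, A. and Mairal, J. Stochastic optimization with variance reduction for infinite datasets with finite-sum structure. *NIPS*, 2017.
- Dereich, S., Müller-Gronbach, T., and Ritter, K. Infinite-dimensional quadrature and quantization. arXiv:math/0601240, 2006.
- Diakonikolas, J. and Guzmán, C. Lower bounds for parallel and randomized convex optimization. *COLT*, 2019.
- Guzmán, C. and Nemirovski, A. On lower complexity bounds for large-scale smooth convex optimization. *Journal of Complexity*, 2015.
- Hofmann, T., Lucchi, A., Lacoste-Julien, S., and McWilliams, B. Variance reduced stochastic gradient descent with neighbors. *NIPS*, 2015.
- Jadbabaie, A., Makur, A., and Shah, D. Gradient-based empirical risk minimization using local polynomial regression. arXiv:2011.02522, 2020.
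- Jin, Y., Sidford, A., and Tian, K. Sharper rates for separable minimax and finite sum optimization via primal-dual extragradient methods. *COLT*, 2022.
- Kulunchakov, A. and Mairal, J. Estimate sequences for variance-reduced stochastic composite optimization. *ICML*, 2019.
- Mettu, R. and Plaxton, C. G. The online median problem. *SIAM Journal on Computing*, 2003.
- Nemirovski, A. and Yudin, D. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
- Nobile, F., Raviola, M., and Schaeffer, N. Stochastic gradient with least-squares control variates. arXiv:2507.20981, 2025.
- Smith, R. L. Max-stable processes and spatial extremes. Manuscript, 1990.
- Woodworth, B. and Srebro, N. Tight complexity bounds for optimizing composite objectives. *NIPS*, 2016.
- Zhao, P. and Zhang, T. Accelerating minibatch stochastic gradient descent using stratified sampling. arXiv:1405.3080, 2014.
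- Zheng, S. and Kwok, J. Lightweight stochastic optimization for minimizing finite sums with infinite data. *ICML*, 2018.
- Zhou, K., Shang, F., and Cheng, J. A simple stochastic variance reduced algorithm with fast convergence rates. *ICML*, 2018.

## A. Useful Mathematical Results

**Lemma A.1 (A smooth chain).** *Let $u_1,\dots,u_K$ be orthonormal vectors and let $0<\gamma\le1/(192K^{3/2})$. There are convex 1-Lipschitz functions $h^{(1)},\dots,h^{(K)}=h$, where $h^{(k)}$ depends only on $K$ and $u_1,\dots,u_k$, such that $h$ is $256(K-1)$-smooth. Moreover, with $\Phi=\frac12\|\cdot\|^2+Kh$:*

*(a) $\Phi(0)-\min\Phi\le K/4$.*

*(b) If $|u_K^\top x|\le\gamma\|x\|$, then $\Phi(x)-\min\Phi\ge K/16$.*

*(c) If $|u_l^\top x|\le\gamma\|x\|$ for all $l\ge k$, then $h$ and $h^{(k)}$ have the same value and gradient at $x$.*

*Proof.* For $K=1$, take $h(x)=u_1^\top x/2$. For $K\ge2$, let $\tau=1/(128K)$ and
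$$H^{(k)}(y)=\max\Big\{\|y\|-\sqrt K,\ \max_{l\le k}\Big(\frac{u_l^\top y}2-\frac{l-1}{32K}\Big)\Big\},\qquad h^{(k)}(x)=\min_y\Big\{H^{(k)}(y)+\frac{\|y-x\|^2}{2\tau}\Big\}.$$
Each $H^{(k)}$ is convex and 1-Lipschitz. Its Moreau envelope $h^{(k)}$ is therefore convex, 1-Lipschitz and $1/\tau$-smooth, with $1/\tau\le256(K-1)$. It lies between $H^{(k)}-\tau/2$ and $H^{(k)}$. The minimizer $y$ is within distance $\tau$ of $x$, and $\nabla h^{(k)}(x)=(x-y)/\tau$.

For every $K\ge1$, we have
$$h(0)\le0,\qquad h\Big(-\frac12\sum_lu_l\Big)\le-\frac14,\qquad h(x)\ge\frac{u_l^\top x}2-\frac1{32}\quad\text{for all }l.$$
The second bound gives $\min\Phi\le-K/8$. Averaging the third over $l$ gives $\min\Phi\ge-K/8-K/32$, which proves (a). Under the assumption of (b), the third bound with $l=K$ gives $\Phi(x)\ge-K^2\gamma^2/8-K/32\ge-K/16$, which proves (b).

For (c), we may assume $K\ge2$. It suffices to show that $H^{(K)}(y)=H^{(k)}(y)$ whenever $\|y-x\|\le\tau$. If $\|y\|\ge2\sqrt K$, both equal $\|y\|-\sqrt K$. Otherwise $\|x\|\le3\sqrt K$, and for $l>k$,
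$$\tfrac12(u_l-u_k)^\top y\le3\gamma\sqrt K+\tau\le\frac1{32K}.$$
Hence piece $l$ does not exceed piece $k$. ∎

Next, let $\chi$ be the $C^1$ function equal to $0$ on $(-\infty,0]$, to $3u^2-2u^3$ on $[0,1]$, and to $1$ on $[1,\infty)$. To each $(y,h)\in\mathbb R^d\times[0,d+2]$, associate the bump $\xi(z)=\chi(h-\|z-y\|^2/2)$. Let $\Pi$ be the measure $(2\pi)^{-d/2}e^{-h}\,dy\,dh$ on these bumps.

**Lemma A.2 (Random bumps).** *For all $z,z'\in\mathbb R^d$:*

*(a) $\Pi(\xi(z)>0)\le1$ and $\Pi(\xi(z)=1)\ge1/9$.*

*(b) $\int\nabla\xi(z)\nabla\xi(z)^\top d\Pi\preceq4I$.*

*(c) $\Pi(\xi(z)>0,\ \xi(z')>0)\le e^{-\|z-z'\|^2/8}$, and this measure is zero if $\|z-z'\|^2\ge8(d+2)$.*

*Proof.* Let $u=h-\|z-y\|^2/2$. In the variables $(y,u)$, the measure $\Pi$ is the product of $\mathcal N(z,I)$ and $e^{-u}du$, restricted to $0\le h\le d+2$. This gives the first bound in (a). It also gives (b), since $\nabla\xi(z)=\chi'(u)(y-z)$ and $0\le\chi'\le2$.

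The set $\{1\le u\le2,\ \|y-z\|^2\le2d\}$ satisfies the restriction. By Markov's inequality, its measure is at least $(e^{-1}-e^{-2})/2\ge1/9$. This completes (a).

Finally, positivity at both points requires
$$2h>\max(\|z-y\|^2,\|z'-y\|^2)\ge\Big\|y-\frac{z+z'}2\Big\|^2+\frac{\|z-z'\|^2}4.$$
Integrating in $h$ and then in $y$ gives the bound in (c). The constraint $h\le d+2$ gives the last claim. ∎

**Lemma A.3 (Small balls).** *If every Euclidean ball of radius $r$ has $P_i$-probability at most $\vartheta$ for all $i$, then $\mathcal C(\varepsilon)\ge\min\{n/(2\vartheta),\ G^2r^2/(4\mu\varepsilon)\}$.*

*Proof.* If a quantizer has at most $n/(2\vartheta)$ centers, the balls $B(c_j,Gr)$ cover probability at most $1/2$. Hence $W\ge Gr/2$. ∎

## B. Proofs of the Main Results

### B.1. Proof of Proposition 1

Step 1 uses $\sum_jk_j$ estimates in total, and step 2 uses $T\le2\sum_jk_j$.

At time $t$, define $y_j$ as in the algorithm for every $j$. Let $y_j^+=(1-\theta_j)u_j+\theta_jv_t$ and $D_j=\|\nabla f_j(y_j)-\nabla f_j(u_j)\|^2$. Smoothness and convexity give
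$$\begin{aligned}f_j(y_j^+)&\le f_j(y_j)+\theta_j\nabla f_j(y_j)^\top(v_t-v_{t-1})+\tfrac{L\theta_j^2}2\|v_t-v_{t-1}\|^2,\\ f_j(y_j)&\le f_j(x^*)+\nabla f_j(y_j)^\top(y_j-x^*),\\ f_j(y_j)&\le f_j(u_j)+\nabla f_j(y_j)^\top(y_j-u_j)-D_j/2L.\end{aligned}$$
Add these with weights $1$, $\theta_j$ and $1-\theta_j$, and divide by $\theta_j$. Since $\theta_j\le8/k_j$ and $(1-\theta_j)/\theta_j\ge k_j/8$, we obtain
$$\frac{f_j(y_j^+)-(1-\theta_j)f_j(u_j)}{\theta_j}-f_j(x^*)\le\nabla f_j(y_j)^\top(v_t-x^*)+\frac{4L}{k_j}\|v_t-v_{t-1}\|^2-\frac{k_jD_j}{16L}.\tag{6}$$

Conditionally on the past, including all $z_j$, the mean of $g_t$ is $\bar g_t=\sum_jw_j\nabla f_j(y_j)$. The proximal step satisfies
$$g_t^\top(v_t-x^*)+\psi(v_t)-\psi(x^*)\le\frac{\|v_{t-1}-x^*\|^2-\|v_t-x^*\|^2-\|v_t-v_{t-1}\|^2}{2\eta}.$$
By unbiasedness and Young's inequality,
$$\mathbb E[(\bar g_t-g_t)^\top(v_t-x^*)]=\mathbb E[(\bar g_t-g_t)^\top(v_t-v_{t-1})]\le\eta\,\mathbb E\|g_t-\bar g_t\|^2+\frac{\mathbb E\|v_t-v_{t-1}\|^2}{4\eta}.$$
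Since $q_j\ge k_j/T$,
$$\eta\,\mathbb E\|g_t-\bar g_t\|^2\le\eta\sum_j\frac{w_j^2}{q_j}\mathbb E\|\tilde\nabla f_j(y_j)-z_j\|^2\le\frac8\mu\sum_j\frac{w_j^2}{k_j}\big(2\mathbb E[D_j]+3\sigma_j^2\big).$$

The condition $k_j^2\ge256\kappa w_j$ implies
$$\frac{16w_j^2}{\mu k_j}\le\frac{w_jk_j}{16L}\qquad\text{and}\qquad\sum_j\frac{4Lw_j}{k_j}\le\frac1{4\eta}.$$
So when we average (6) with weights $w_j$ and insert the preceding bounds, the terms in $D_j$ and in $\|v_t-v_{t-1}\|^2$ can be dropped.

It remains to sum over $t$. Over an epoch $(t_0,t_1]$ of cell $j$, the mean of the points $y_j^+$ is $\bar x_{t_1}$. By Jensen's inequality, the fractions on the left of (6) sum to at least $A_{t_1}f_j(\bar x_{t_1})-A_{t_0}f_j(\bar x_{t_0})$, which telescopes over epochs. Also, $A_T\psi(\bar x_T)\le A_0\psi(x_0)+\sum_t\psi(v_t)$. Therefore
$$A_T\,\mathbb E[F(\bar x_T)-F^*]\le A_0(F(x_0)-F^*)+\frac{\|x_0-x^*\|^2}{2\eta}+\frac{24T}\mu\sum_j\frac{w_j^2\sigma_j^2}{k_j}.$$
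By strong convexity, the first two terms sum to at most $T(F(x_0)-F^*)/4$. We conclude with $A_T\ge T$. ∎

### B.2. Proof of Theorem 1

Fix a quantizer and use the estimators (5). Let $k_j$ be the least power of two that is at least
$$\max\Big\{1,\ 16\sqrt{\kappa w_j},\ \frac{48w_j\sigma_jW}{\mu\varepsilon}\Big\}.$$
The noise term in Proposition 1 is then at most $\varepsilon/2$. Hence one stage reduces an expected error of $2\varepsilon$ to $\varepsilon$. Its number of queries is at most
$$6\sum_jk_j\le576\Big(\sum_j(1+\sqrt{\kappa w_j})+\frac{W^2}{\mu\varepsilon}\Big),$$
which is at most $600\,\mathcal C(\varepsilon)$ for a nearly optimal quantizer. We run such stages with targets $2^l\varepsilon$, in decreasing order of $l$. ∎

### B.3. Proof of Proposition 2

Scaling each $\varphi_a$ down preserves (B1)–(B3), so we may assume that $\mathbb E[\varphi_a]=K_a$.

**The instance.** Split $x$ into blocks $x_a\in(\mathbb R^D)^{K_a}$. Draw independent unit vectors $u_{a,k}$, each uniform on the sphere of its own copy of $\mathbb R^D$. Let $h_a$ be given by Lemma A.1, with $\gamma=1/(192\max_aK_a^{3/2})$. Define
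$$\tilde f^\circ(x,\omega)=\tfrac12\|x\|^2+\sum_a\varphi_a(\omega)h_a(x_a).$$
By (B1), this function is 1-strongly convex and $\kappa$-smooth in $x$. By (B3), its gradient is $\ell\sqrt R$-Lipschitz in $\omega$. Its mean over $\omega$ is $\sum_a\Phi_a(x_a)$, whose error at $0$ is at most $RN/4$.

The instance is $\tilde f(x,\omega)=\mu\alpha^2\tilde f^\circ(x/\alpha,\omega)$, with $\mu\alpha^2=64\varepsilon/(RN)$, $\psi=0$ and $x_0=0$. It is $\mu$-strongly convex and $L$-smooth, and its initial error is at most $16\varepsilon$. It satisfies (L), because $\mu\alpha\ell\sqrt R\le1$.

It remains to show that any algorithm making $T\le N/2$ queries to $\tilde f^\circ$ has expected error greater than $RN/64$.

**A simulated oracle.** Start with counters $k_a=0$. At a query $(x,\omega)$, for each $a$ with $\varphi_a(\omega)>0$, replace $k_a$ by $\min(k_a+1,K_a)$ and reveal $u_{a,k_a}$. Then answer with $h_a^{(k_a)}$ in place of $h_a$.

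These answers depend only on revealed vectors. Thus, whenever the algorithm selects a query or its output, the unrevealed vectors are still independent and uniform, given the past. By Chebyshev's inequality, each of them satisfies $|u_{a,k}^\top x_a|\le\gamma\|x_a\|$ at that point, except with probability $1/(\gamma^2D)$. Choose $D\ge4(N/2+1)RN/\gamma^2$. Then all these inequalities hold together with probability at least $3/4$.

On that event, Lemma A.1(c) and induction show that the simulated run coincides with the true run. By (B2), the final counters satisfy $\sum_ak_a\le RT\le RN/2$. By Lemma A.1(b), the error of the output is at least
$$\frac1{16}\sum_{a:\,k_a<K_a}K_a\ge\frac1{16}\Big(\sum_aK_a-\sum_ak_a\Big)\ge\frac{RN}{32}.$$
The expected error therefore exceeds $RN/64$. The same holds for some fixed choice of the vectors. ∎

### B.4. Proof of Lemma 1

We rescale $\rho$ so that $G=1$. Since $\nu(1)>1$, minimality of the level gives, for $b=b(\omega)$,
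$$P\big(B(\omega,b/2\lambda)\big)<\nu(b/2)\le4\nu(b).\tag{7}$$

**Part 1.** Choose $r_0$ such that $P_i(\|\rho\|\le r_0)\ge3/4$ for all $i$. For $b\ge2N_0$, we have $\nu(b)\le3/(4n)$. Hence $b(\omega)\le4N_0+2\lambda(r_0+\|\rho\|)$, which gives the first and third claims. Doubling both $\lambda$ and $b$ preserves the ball and decreases $\nu$, which gives the second.

**Part 2.** Let $b=b(\omega)$. The ball $B(\omega',2b/\lambda)$ contains $B(\omega,b/\lambda)$, so $b(\omega')\le2b$. If $b(\omega')\le b/4$, then $B(\omega,b/2\lambda)$ contains $B(\omega',b(\omega')/\lambda)$. The latter has probability at least $\nu(b/2)$, contradicting (7).

**Part 3.** For $b=2,4,8,\dots$ in turn, repeatedly add as a center any point of level $b$ whose distance to all current centers exceeds $2b/\lambda$. Let $b_j$ be the level of center $c_j$. The balls $B_j=B(c_j,b_j/\lambda)$ are disjoint and have probability at least $\nu(b_j)$, so each round terminates. By construction, every $\omega$ is within $2b(\omega)/\lambda$ of a center of level at most $b(\omega)$.

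Every $\omega\in B_j$ has level at least $b_j$. Otherwise, a center from an earlier round would lie within $b_j/\lambda$ of $\omega$, and hence within $2b_j/\lambda$ of $c_j$.

Map $B_j$ to $c_j$. Map every other $\omega$ to the first center of level at most $b(\omega)$ within distance $2b(\omega)/\lambda$. Then $W\le2V/\lambda$, and $b(\omega)\ge b_j$ on cell $j$.

Since $w_j\ge\nu(b_j)$, both $1$ and $\sqrt{\kappa w_j}$ are at most $b_jw_j$. Therefore
$$\sum_j(1+\sqrt{\kappa w_j})\le2\sum_jb_jw_j\le2V.$$
In particular, there are finitely many centers, and the claim follows. ∎

### B.5. Proof of Proposition 3

We again take $G=1$, and we set $t^2=32\min(d+2,\log V)$.

**Step 1: separating the levels.** Group the levels by their binary logarithm modulo 3. One class contributes at least $V/3$ to $\mathbb E[b(\omega)]$. After truncation, we obtain finitely many nonempty bounded sets $U$, called regions, with
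$$\sum_Ub_UP(U)\ge V/4.$$
The points of a region share one index and one level $b_U$ in that class, and distinct regions differ in index or in level.

Let $\zeta_U(\omega)=(b_U-4\lambda\,\mathrm{dist}(\omega,U))_+$. By Lemma 1(2), at most one $\zeta_U$ is positive at any point.

**Step 2: one random layer.** For each region $U$, draw a Poisson process of bumps $\xi_a$ with intensity $\Pi$. We view them as functions of $\omega=(i,\rho)$ through $z=t\lambda\rho/b_U$. Only finitely many of them meet a given bounded set.

Let $M(\xi)=P(\omega'\in U:\xi(\omega')>0)$, and call $\xi$ *light* if $M(\xi)\le90\nu(b_U)$.

Fix $\omega\in U$. If $\omega'\in U$ is farther than $b_U/2\lambda$ from $\omega$, then $\|z-z'\|^2>t^2/4$. By Lemma A.2(c), the bumps positive at both points have measure at most $1/V$. Using Fubini's theorem, (7) and $b_UP(U)\le V$, we get
$$\int_{\xi(\omega)>0}M(\xi)\,d\Pi\le4\nu(b_U)+\frac{P(U)}V\le5\nu(b_U).$$
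Thus the bumps that are positive at $\omega$ and not light have measure at most $1/18$. By Lemma A.2(a), the light bumps equal to $1$ at $\omega$ have measure at least $1/18$.

For each light bump of the process, define its core and its value by
$$Z_a=\{\omega\in U:\ \xi_a(\omega)=1\text{ and }\xi_{a'}(\omega)=0\text{ for all }a'\ne a\},\qquad v_a=b_UP(Z_a).$$
The bumps positive at $\omega$ have measure at most $1$. By the Poisson property, $\omega$ lies in a core with probability at least $1/(18e)\ge1/50$. Summing over all regions gives
$$\mathbb E\sum_av_a\ge V/200.\tag{8}$$
Lightness gives $v_a\le90(1+\kappa/b_U)$. Consequently,
$$v_a>180\quad\Longrightarrow\quad v_ab_U\le180\kappa.\tag{9}$$

For each light bump, set
$$\beta_a=\min\Big\{\zeta_U,\ b_U\big(\xi_a-\max_{a'\ne a}\xi_{a'}\big)_+\Big\}.$$
Then $0\le\beta_a\le b_U$ and $\int\beta_a\,dP\ge v_a$. Over all regions, at most one $\beta_a$ is positive at any point.

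**Step 3: chain lengths.** A bump with $v_a\ge1$ gives the function $\varphi_a=\beta_a$, with $K_a=\lceil10^{-5}v_a\rceil\le v_a$. If $K_a\ge2$, then (9) implies $\kappa\ge2$ and
$$256(K_a-1)b_U\le256\cdot180\cdot10^{-5}\kappa\le\kappa/2\le\kappa-1.$$
So (B1) holds.

Pack the other light bumps, across regions, into groups of total value in $[1,2)$, and discard a remainder of value less than $1$. Each group gives the sum of its functions $\beta_a$, with $K=1$. It also satisfies (B1).

In this layer, at most one function is positive at any point, and
$$\sum K\ge10^{-5}\Big(\sum_av_a-1\Big).\tag{10}$$

**Step 4: averaging the layers.** Take $R$ independent layers. Let $\mathcal B\subset\mathbb R^d$ be a closed ball whose interior contains the supports, in $\rho$, of all the $\zeta_U$.

For each region, the random matrix $\sum_a\nabla\xi_a(z)\nabla\xi_a(z)^\top$ is continuous in $z$. On the image of $\mathcal B$, its norm is at most $8(d+2)$ times a Poisson variable. By Lemma A.2(b), its mean is at most $4I$.

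We use the uniform law of large numbers: averages of i.i.d. continuous functions on a compact set, with integrable supremum norm, almost surely converge uniformly. Together with (8), it provides an $R$ and a realization with two properties:

- The average of $\sum_av_a$ over the layers is at least $V/300$.
- For each region, the average matrix is at most $5I$ throughout the image of $\mathcal B$.

Our family is the union of these layers. By (10), it satisfies (B2) with $N\ge10^{-5}(V/300-1)\ge10^{-8}V$.

To check (B3), take $\omega,\omega'$ with the same index, and write $[g]=g(\omega)-g(\omega')$. Projecting $\rho$ and $\rho'$ onto $\mathcal B$ changes no function of the family and does not increase their distance. So we may assume that both lie in $\mathcal B$. Integrating along the segment gives, for each region,
$$\frac1R\sum_{\text{layers}}\sum_a[\xi_a]^2\le\frac{5t^2\lambda^2}{b_U^2}|\omega-\omega'|^2.$$

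Let $\mathcal U$ be the set of at most two regions whose $\zeta_U$ is positive at $\omega$ or at $\omega'$. In one layer, at most two differences $[\beta_a]$ are nonzero. Grouping does not increase the sum of their squares, since $(x-y)^2\le x^2+y^2$ for $x,y\ge0$. Hence, in each layer,
$$\sum[\varphi]^2\le\sum_a[\beta_a]^2\le2\sum_{U\in\mathcal U}\Big(16\lambda^2|\omega-\omega'|^2+4b_U^2\sum_{a\text{ in the process of }U}[\xi_a]^2\Big).$$
Averaging over the layers gives (B3) with
$$\ell^2=4(16+20t^2)\lambda^2\le10^4\lambda^2\min(d,\log V).\qquad∎$$

### B.6. Proof of Theorem 2

We first recover the finite-sum bound. Let $K\ge1$ be the largest integer with $256(K-1)nK\le\kappa-1$, so that $513nK^2\ge\kappa$. Let $\varphi_i$ equal $nK$ on index $i$ and $0$ elsewhere. These functions form an $(nK,0)$-family with $R=1$. Since $N_0\le24nK$, Proposition 2 gives
$$\mathsf T(\varepsilon,16\varepsilon)\ge N_0/48.\tag{11}$$

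Let $\varepsilon'=10^{15}\Lambda\varepsilon$ and $M=\mathcal C(\varepsilon')$. By (4), it suffices to prove that $\mathsf T(\varepsilon,16\varepsilon)=\Omega(M)$. By (11), we may assume that $M>4800N_0$.

Whenever $V=V(\lambda)\le M/4$, Lemma 1(3) gives $M/2\le4V^2/(\lambda^2\mu\varepsilon')$, and therefore
$$\lambda^2\mu\varepsilon'\le8V^2/M\le2V.\tag{12}$$
The set of such $\lambda$ is thus bounded, and it is nonempty by Lemma 1(1). Choose $\lambda$ in this set with $2\lambda$ outside it. By Lemma 1(1) again,
$$600\le M/8<V\le M/4\le\mathcal C(\varepsilon).$$

Proposition 3 provides a family with $N\ge10^{-8}V$ and $\ell^2\le10^4\Lambda\lambda^2$. By (12),
$$64\mu\ell^2\varepsilon\le128\cdot10^{-11}V\le N.$$
Proposition 2 now gives $\mathsf T(\varepsilon,16\varepsilon)>N/2\ge10^{-8}M/16$. ∎

### B.7. Proof of Proposition 4

Take $G=1$. For any $c\in\mathbb R^d$ and $\theta>0$,
$$\mathbb P(\|\rho-c\|^2\le\theta d)\le e^{d/2}\,\mathbb E\big[e^{-\|\rho-c\|^2/2\theta}\big]\le(e\theta)^{d/2}.$$
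Apply Lemma A.3 with $\theta=1/(100e)$ and $\vartheta=10^{-d}$. Together with (4), this gives $\mathcal C(\varepsilon)=\Theta(d\,5^d)$.

Since $L=\mu$, the function $f$ is quadratic with Hessian $\mu I$. Suppose that we estimate $\nabla f(x_0)$ with error $e$ and minimize the resulting model of $F$. The error in $F$ is then at most $\|e\|^2/\mu$. It therefore suffices to estimate the mean of
$$g(\rho)=\nabla\tilde f_1(x_0,\rho)-\nabla\tilde f_1(x_0,0)$$
with mean squared error $5^{-d}$.

Expand $g=\sum_\alpha g_\alpha H_\alpha$ in orthonormal Hermite polynomials. The Jacobian of $g$ has $d$ columns of norm at most $1$, so $\sum_\alpha|\alpha|\|g_\alpha\|^2\le d$. The terms of degree greater than $d$ thus have total energy at most $1$.

There are at most $4^d$ other terms, and each satisfies
$$\mathbb E\|gH_\alpha\|^2\le\mathbb E[\|\rho\|^2H_\alpha^2]=d+2|\alpha|\le3d.$$
Estimating their coefficients from $3d\,4^d$ independent samples gives a polynomial $\hat g$ with $\mathbb E\|g-\hat g\|^2\le2$. Add the known mean of $\hat g$ to the average of $g-\hat g$ over $2\cdot5^d$ fresh samples. The mean squared error is at most $5^{-d}$, and the total number of queries is $O(5^d)$. ∎

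### B.8. Proof of Corollary 1

Constants here depend on $d$ and $s$. For $S>N_0$, let $m_*>1$ solve
$$nm+\sqrt{nm\kappa}=Sm^{-2s/d}.$$
For $S\le N_0$, let $m_*=1$. In both cases, $nm_*+\sqrt{nm_*\kappa}=\Theta(N_0+\mathcal D)$. For an integer $k\ge1$, cut each copy of $[0,1]^d$ into $m=k^d$ cubes of side $1/k$.

**Upper bound.** On each cube, interpolate $\rho\mapsto\nabla\tilde f_i(x,\rho)$ on a tensor grid of $s^d$ nodes. This interpolation reproduces polynomials of degree less than $s$. By Taylor's theorem, its error is $O(Gk^{-s})$.

Take the conditional mean of the interpolant on the cell, and add the residual at one random point of the cell. This is an unbiased estimator of $\nabla f_j(x)$ with $\sigma_j=O(Gk^{-s})$, and it uses $s^d+1$ queries. By the Cauchy–Schwarz inequality, $\sum_j\sqrt{w_j}\le\sqrt{nm}$. The argument of B.2 then gives a stage of cost
$$O\big(nm+\sqrt{nm\kappa}+Sm^{-2s/d}\big).$$
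For $k=\lceil m_*^{1/d}\rceil$, this is $O(N_0+\mathcal D)$. The terms $\mathcal D$ sum geometrically over the stages.

**Lower bound.** Fix a nonnegative $C^\infty$ function with integral $1$ and compact support in $(0,1)^d$. Place a translated and dilated copy in each of the $nm$ cubes, and multiply it by $N=nmK$. Each resulting function $\varphi_a$ has mean $K$.

Take the largest $K$ allowed by (B1). Then $K=\Theta(1+\sqrt{\kappa/nm})$, so $N=\Theta(nm+\sqrt{nm\kappa})$. Condition (B2) holds with $R=1$.

The partial derivatives of order $s-1$ of the vector $(\varphi_a)_a$ are $\ell G$-Lipschitz in $\rho$, with $\ell=O(Nk^s/G)$. In B.3, condition (B3) serves only to verify (L), and the same computation now verifies (L$_s$). Hence $\mathsf T(\varepsilon,16\varepsilon)>N/2$ whenever $N\le c_1Sm^{-2s/d}$, for a small constant $c_1$.

This condition holds when $m\le c_2m_*$, for a small constant $c_2<1$. The largest such $k$ gives $N=\Omega(N_0+\mathcal D)$. If there is no such $k$, then $m_*=O(1)$ and we use (11), whose instance does not depend on $\rho$. ∎

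### B.9. Proof of Corollary 2

Fix $c\in\mathbb R^d$. The events $|\rho_k-c_k|\ge1/2$ are independent, and each has probability at least $\delta$. If $\|\rho-c\|^2\le d\delta/8$, at most $d\delta/2$ of them occur. By the Chernoff bound, this has probability at most $e^{-d\delta/8}$.

Lemma A.3 and the assumption on $\varepsilon$ then give
$$\mathcal C(\Lambda\varepsilon)\ge\max\Big\{N_0,\ \frac{\tilde\sigma^2}{32\mu\Lambda\varepsilon}\Big\}.$$
By (4), $\Lambda\le\log_2(N_0+\tilde\sigma^2/\mu\varepsilon)$. Theorem 2 completes the proof. ∎
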